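# A Short Proof of Error Averaging in Momentum Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the componentwise performance bound of Vieillard, Scherrer, Pietquin and Geist for Momentum Value Iteration (MoVI). Viewing the rescaled Bellman residual of the averaged $q$-function as the maximum of a growing sum, we study its increments. One two-sided inequality shows that they behave like the residuals of ordinary value iteration, and the bound follows with no change to its hypotheses or its terms. The same argument applies to arbitrary mixture rates.

## 1 Introduction

Approximate Dynamic Programming solves Markov Decision Processes (MDPs) with inexact Bellman updates, and a central question is how the errors in these updates affect the final policy. For Approximate Value Iteration (AVI), the classical guarantee depends on the size of each error, so it gains nothing when successive errors cancel. Vieillard et al. (2020a) proposed MoVI, which chooses its policy from the mean of all the $q$-functions computed so far. Their main theorem bounds the loss of this policy by averages of signed errors, in which cancellation is possible.

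Their proof bounds the Bellman residual of the mean from above and from below. It uses one induction for each side, a separate comparison of consecutive policies, and a third induction to propagate the errors. We know of no other proof of this theorem.

We work instead with the *increments* of the rescaled residual. They are controlled by an elementary fact: when a term is added to a maximized sum, the change in the maximum lies between the values of that term at the old and at the new maximizer. The upper estimate telescopes, and substituting it into the lower estimate gives a linear recursion. No separate comparison of policies is needed.

Section 3 presents MoVI and this idea, Section 4 states the results, and Section 5 compares the two proofs. The appendix contains complete proofs, which use only the basic facts of Section 2.

## 2 Background

**Markov Decision Processes.** Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward $r$ with $\|r\|_\infty\le r_{\max}$, and a discount $\gamma\in(0,1)$. Put $q_{\max}=r_{\max}/(1-\gamma)$. Inequalities and maxima in $\mathbb R^{\mathcal S\times\mathcal A}$ are componentwise. Each policy $\pi$ gives a stochastic matrix $P_\pi$ and an affine map $T_\pi$:

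$$
[P_\pi q](s,a)=\sum_{s',a'}P(s'|s,a)\,\pi(a'|s')\,q(s',a'),\qquad T_\pi q=r+\gamma P_\pi q .
$$

The value $q_\pi$ solves $(I-\gamma P_\pi)q_\pi=r$. Both $P_\pi$ and $(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t$ have nonnegative entries, so they preserve inequalities. We set $T_*q=\max_\pi T_\pi q$ and write $\mathcal G(q)$ for the nonempty set of greedy policies, those with $T_\pi q=T_*q$. We fix an optimal policy $\pi_*$, with value $q_*$.

For a distribution $\mu$ on $\mathcal S\times\mathcal A$, seen as a row vector, let $\|q\|_{1,\mu}=\mu|q|$ and $d_{\pi,\mu}=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$.

**Approximate Value Iteration.** AVI picks $\pi_{n+1}\in\mathcal G(q_n)$ and sets $q_{n+1}=T_{\pi_{n+1}}q_n+\epsilon_{n+1}$, where $\epsilon_{n+1}$ is an error. By greediness, its Bellman residual satisfies

$$
T_{\pi_n}q_n-q_n\;\le\;T_*q_n-q_n\;=\;T_{\pi_{n+1}}q_n-q_n. \tag{1}
$$

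This relation is what allows the residual to be tracked from one iteration to the next (see Scherrer et al., 2012).

## 3 Momentum Value Iteration

Starting from any $h_0=q_0$, and given mixture rates $\beta_n\in[0,1)$, MoVI iterates

$$
\begin{cases}
\pi_{n+1}\in\mathcal G(h_n)\\
q_{n+1}=T_{\pi_{n+1}}q_n+\epsilon_{n+1}\\
h_{n+1}=\beta_{n+1}h_n+(1-\beta_{n+1})q_{n+1}.
\end{cases}\tag{2}
$$

Unless stated otherwise, $\beta_n=\frac n{n+1}$, so that $h_n=\frac1{n+1}\sum_{i=0}^nq_i$.

The policy $\pi_{n+1}$ need not be greedy for $q_n$, so the equality in (1) is lost. We recover a substitute by undoing the averaging. The iterate $q_n$ is the increment of $(n+1)h_n$, which suggests replacing its residual by the increment $D_n$ of $(n+1)(T_*h_n-h_n)$. As shown in Appendix A, this quantity satisfies

$$
T_{\pi_n}q_n-q_n\;\le\;D_n\;\le\;T_{\pi_{n+1}}q_n-q_n, \tag{3}
$$

and these two inequalities serve as well as (1).

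## 4 Analysis

### 4.1 Error propagation analysis

We keep the notation of Vieillard et al. (2020a). Let $P_{j:i}=P_{\pi_j}P_{\pi_{j-1}}\cdots P_{\pi_i}$ for $1\le i\le j$, and $P_{j:i}=I$ otherwise. The errors enter through

$$
E_k=-\sum_{i=1}^k\epsilon_i,\qquad E'_{k,j}=-\sum_{i=1}^{k-j}P_{i+j:i+1}(I-\gamma P_{\pi_i})\epsilon_i .
$$

**Theorem 1** (Vieillard et al., 2020a, Theorem 1). *For any $q_0$, any errors, any choice of greedy policies in (2), and every $k\ge0$,*

$$
\begin{aligned}
q_*-q_{\pi_{k+1}}\le\frac1{k+1}\Bigg[&(I-\gamma P_{\pi_*})^{-1}\big(E_{k+1}+q_{k+1}-q_0\big)\\
&-(I-\gamma P_{\pi_{k+1}})^{-1}\bigg(\sum_{j=0}^{k-1}\gamma^jE'_{k,j}+\sum_{j=0}^k\gamma^jP_{j:1}(T_{\pi_1}q_0-q_0)\bigg)\Bigg].
\end{aligned}
$$

Their bound in weighted norm follows directly. We make explicit the boundedness of $q_{k+1}$, which their derivation also uses.

**Corollary 1** (Vieillard et al., 2020a, Corollary 1). *Let $\mu,\nu$ be distributions and let $C$ satisfy $d_{\pi,\mu}\le C\nu$ for every $\pi$. If $q_0=0$ and $\|q_{k+1}\|_\infty\le q_{\max}$, then*

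$$
\|q_*-q_{\pi_{k+1}}\|_{1,\mu}\le\frac{C}{(k+1)(1-\gamma)}\bigg(\|E_{k+1}\|_{1,\nu}+\sum_{j=0}^{k-1}\gamma^j\|E'_{k,j}\|_{1,\nu}+2q_{\max}\bigg).
$$

The two parenthesized expressions in Theorem 1 are an upper and a lower bound on the same sum $D_0+\dots+D_k$. The first comes from telescoping, so it contains the plain errors. The second comes from iterating a one-step recursion, which produces the products of kernels.

### 4.2 About the mixture rate

Vieillard et al. (2020a) remark, without proof, that their technique should extend to a constant $\beta$. The rates do not appear in (3), so all schedules can be treated together. Put $\beta_0=0$ and $w_{k,n}=(1-\beta_n)\prod_{m=n+1}^k\beta_m$, so that $h_k=\sum_{n=0}^kw_{k,n}q_n$. Define

$$
u_0=T_{\pi_1}q_0-q_0,\qquad u_i=-(I-\gamma P_{\pi_i})\epsilon_i\quad(i\ge1).
$$

**Proposition 1.** *For any rates $\beta_n\in[0,1)$ and every $k\ge0$,*

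$$
q_*-q_{\pi_{k+1}}\le\sum_{n=0}^kw_{k,n}\bigg[(I-\gamma P_{\pi_*})^{-1}(q_{n+1}-q_n-\epsilon_{n+1})-(I-\gamma P_{\pi_{k+1}})^{-1}\sum_{i=0}^n\gamma^{n-i}P_{n:i+1}u_i\bigg].
$$

The errors are thus averaged with the same weights as the $q$-functions. The rates $\beta_n=\frac n{n+1}$ give $w_{k,n}=\frac1{k+1}$, which is Theorem 1. A constant rate gives $w_{k,0}=\beta^k$ and $w_{k,n}=(1-\beta)\beta^{k-n}$ for $n\ge1$, the moving average they anticipated.

## 5 Related work and discussion

**Comparison of proofs.** The closest argument is the original one (Vieillard et al., 2020a, Appendix A). It bounds the residual of $h_k$ in four steps:

1. An induction bounds $(k+1)T_*h_k$ from above.
2. A second induction bounds it from below, in terms of the vectors $T_{\pi_j}q_j$.
3. A separate computation proves $T_{\pi_{j+1}}q_j\ge T_{\pi_j}q_j$, by expanding $q_j=(j+1)h_j-jh_{j-1}$ under both policies and using greediness twice more.
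4. A third induction, based on step 3, bounds each $T_{\pi_j}q_j-q_j$. The result is substituted into step 2.

Inequality (3) replaces the first three arguments. Step 1 is the sum of its right half, step 2 is the sum of its left half, and step 3 compares its two ends. The last two of these statements are never needed on their own, because the recursion holds directly for $D_n$, whose sum is by definition the quantity to be bounded. We keep from the original proof the unrolling of a linear recursion and the standard passage from the residual to the loss.

**Origin of the ingredients.** The right half of (3) is the inductive step of the "be the leader" lemma of online learning (Kalai and Vempala, 2005; Cesa-Bianchi and Lugosi, 2006, Chapter 3). The left half is its familiar counterpart for "follow the leader". The recursion we obtain for $D_n$ is, up to sign, the one known for the residual of AVI (Scherrer et al., 2012, Lemma 1 with $m=1$). A difference of the form $D_n+q_n=(n+1)T_*h_n-nT_*h_{n-1}$ drives the update of Speedy Q-Learning (Azar et al., 2011). Our contribution is to use this difference to analyze MoVI, which never computes it.

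**Other related methods.** Vieillard et al. (2020b) obtain bounds involving only the plain cumulative error for KL-regularized value iteration. They regularize the evaluation step, and they note that schemes without this regularization, a class containing MoVI, fall outside their analysis. Liu et al. (2025) prove an $O(1/k)$ rate for policy mirror descent with exact one-step evaluation, using monotonicity and a shift of the initialization. That result concerns a different scheme and has no error terms.

## 6 Conclusion

We proved the performance bound of MoVI from one two-sided inequality on the increments of its rescaled Bellman residual. These increments play the role that the residual itself plays in AVI, and this remains true for any schedule of mixture rates. The argument is deterministic. It does not address the probabilistic assumption under which Vieillard et al. (2020a) go on to study sample complexity.

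---

## Content

Appendix A is the entire proof of Theorem 1. Appendices B and C derive Corollary 1 and Proposition 1.

## A Proof of Theorem 1

Define

$$
R_n=\max_\pi\sum_{i=0}^n(T_\pi q_i-q_i),\qquad R_{-1}=0,\qquad D_n=R_n-R_{n-1}.
$$

Since $T_\pi$ is affine, the sum equals $(n+1)(T_\pi h_n-h_n)$. Hence $\pi_{n+1}$ attains the maximum $R_n$ in every component.

**The increments.** Evaluate the sums defining $R_n$ and $R_{n-1}$ at a common policy. The choice $\pi_{n+1}$ attains $R_n$ and gives at most $R_{n-1}$. The choice $\pi_n$ attains $R_{n-1}$ and gives at most $R_n$. This proves (3). With the update (2), its two halves read

$$
D_n\le T_{\pi_{n+1}}q_n-q_n=q_{n+1}-q_n-\epsilon_{n+1}\qquad(n\ge0),\tag{4}
$$

$$
D_n\ge T_{\pi_n}q_n-q_n=\gamma P_{\pi_n}(q_n-q_{n-1})-\epsilon_n\qquad(n\ge1).\tag{5}
$$

By (4) at index $n-1$, we have $q_n-q_{n-1}\ge D_{n-1}+\epsilon_n$. Substituting this in (5) gives

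$$
D_n\ge\gamma P_{\pi_n}D_{n-1}+u_n,\qquad\text{where } u_n=-(I-\gamma P_{\pi_n})\epsilon_n .
$$

Iterating down to $D_0=T_{\pi_1}q_0-q_0=u_0$, and recalling (4), we get for all $n\ge0$

$$
\sum_{i=0}^n\gamma^{n-i}P_{n:i+1}u_i\;\le\;D_n\;\le\;q_{n+1}-q_n-\epsilon_{n+1}.\tag{6}
$$

Sum (6) over $0\le n\le k$. The middle and right terms telescope. On the left, set $j=n-i$ and separate the terms with $i\ge1$ from those with $i=0$. This gives

$$
\sum_{j=0}^{k-1}\gamma^jE'_{k,j}+\sum_{j=0}^k\gamma^jP_{j:1}(T_{\pi_1}q_0-q_0)\;\le\;R_k\;\le\;E_{k+1}+q_{k+1}-q_0.\tag{7}
$$

**The loss.** For every policy $\pi$, the equation $(I-\gamma P_\pi)q_\pi=r$ gives

$$
(I-\gamma P_\pi)(q_\pi-h_k)=T_\pi h_k-h_k\le T_*h_k-h_k,
$$

with equality for $\pi=\pi_{k+1}$. Multiply by $(I-\gamma P_\pi)^{-1}$ and subtract the case $\pi_{k+1}$ from the case $\pi_*$:

$$
q_*-q_{\pi_{k+1}}\le(I-\gamma P_{\pi_*})^{-1}(T_*h_k-h_k)-(I-\gamma P_{\pi_{k+1}})^{-1}(T_*h_k-h_k).\tag{8}
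$$

Since $T_*h_k-h_k=R_k/(k+1)$, the theorem follows by using the upper bound of (7) in the first term and its lower bound in the second. $\square$

## B Proof of Corollary 1

The loss is nonnegative, so its norm is $\mu(q_*-q_{\pi_{k+1}})$. For every policy $\pi$ and vector $x$,

$$
\big|\mu(I-\gamma P_\pi)^{-1}x\big|\le\frac{d_{\pi,\mu}|x|}{1-\gamma}\le\frac{C}{1-\gamma}\|x\|_{1,\nu}.
$$

Apply this to both terms of Theorem 1 and use the triangle inequality. As $q_0=0$, the only vectors besides $E_{k+1}$ and the $E'_{k,j}$ are $q_{k+1}$ and $\sum_{j=0}^k\gamma^jP_{j:1}r$. Each has supremum norm at most $q_{\max}$. $\square$

## C Proof of Proposition 1

Let $\rho_n=T_*h_n-h_n$. Set $D_0=\rho_0=u_0$, and define $D_n$ for $n\ge1$ by

$$
\rho_n=\beta_n\rho_{n-1}+(1-\beta_n)D_n .
$$

Then $\rho_k=\sum_{n=0}^kw_{k,n}D_n$. Since $T_\pi$ is affine, for $n\ge1$,

$$
T_\pi h_n-h_n=\beta_n(T_\pi h_{n-1}-h_{n-1})+(1-\beta_n)(T_\pi q_n-q_n).
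$$

For $\pi=\pi_{n+1}$, the left side equals $\rho_n$, while $T_\pi h_{n-1}-h_{n-1}\le\rho_{n-1}$. This gives (4), which is an equality for $n=0$. For $\pi=\pi_n$, the left side is at most $\rho_n$, while $T_\pi h_{n-1}-h_{n-1}=\rho_{n-1}$. This gives (5).

Neither the derivation of (6) from (4) and (5) nor that of (8) involves the rates. Multiply (6) by $w_{k,n}\ge0$, sum over $0\le n\le k$, and insert the resulting bounds on $\rho_k$ in (8). $\square$
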